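\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\os}{\overline{\sigma}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Diagonal Mirror Descent in Bandit Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online combinatorial optimization, mirror descent with a diagonal Hessian is minimax optimal under full information and under semi-bandit feedback. Audibert, Bubeck, and Lugosi expressed the belief that bandit feedback requires a non-diagonal Hessian. We identify the action sets for which this is true. Suppose first that the convex hull of the actions is the intersection of the unit cube with an affine subspace. Then the belief fails: the logarithmic barrier, with a new way of sampling and estimating, attains the minimax rate $m^{3/2}\sqrt{dn}$ up to logarithmic factors. For every other action set the belief holds: with a diagonal Hessian, unbiased estimates and small steps, the best possible regret is of order $n^{2/3}$. More generally, a sum of convex terms can do better only if the distance to each facet can be read from the arguments of a single term. Finally, we construct $d/2+2$ actions on which every diagonal strategy with the usual loss estimate has linear regret for exponentially many rounds.
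\end{abstract}

\section{Introduction.}

Online combinatorial optimization is a game of $n$ rounds, played on a set $\cA\subset\{0,1\}^d$ of at least two actions, each with exactly $m$ ones. In round $t$ the player draws $a_t\in\cA$ from a distribution $p_t$, while an adversary picks $z_t\in[0,1]^d$. The adversary may randomize, and may use everything that happened in earlier rounds. Under \emph{bandit} feedback the player learns only her own loss $a_t^Tz_t$. Her regret is
\[
R_n=\E\sum_{t=1}^n a_t^Tz_t-\min_{a\in\cA}\E\sum_{t=1}^n a^Tz_t ,
\]
and $\sup R_n$ denotes its supremum over adversaries. We write $\cP$ for the convex hull of $\cA$, $\ri\cP$ for its relative interior, $\Aff(\cA)$ for the affine hull, and $L$ for the linear space parallel to $\Aff(\cA)$.

When the player sees $z_t$, or the coordinates of $z_t$ that she has used, the minimax regret is attained by Online Stochastic Mirror Descent ({\sc osmd}) with a Legendre function of the form $F(x)=\sum_i f_i(x_i)$. This was shown by Koolen, Warmuth, and Kivinen \cite{KWK10} in the first case and by Audibert, Bubeck, and Lugosi \cite{ABL14} in the second. We call such a function \emph{separable}. For a twice differentiable function on an open convex set, this means that the Hessian is diagonal.

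The last section of \cite{ABL14} states the belief that separable functions are inadequate under bandit feedback. It also asks for Legendre functions and perturbations, adapted to combinatorial polytopes, that improve on those of Abernethy, Hazan, and Rakhlin \cite{AHR08}. We address both points. The answer to the first depends on one property of the action set.

\begin{definition}
The set $\cA$ is a \emph{section of the cube} if $\cP=\Aff(\cA)\cap[0,1]^d$. Equivalently, every facet of $\cP$ is cut out by an equation $x_i=0$ or $x_i=1$.
\end{definition}

\subsection{Motivating examples.}

\begin{itemize}
\item \textbf{$\mathbf m$-sets and paths.} The $m$-sets form a section of the cube. So do $m$ multi-armed bandits played in parallel, and the source-to-sink paths of a layered directed graph.
\item \textbf{Ranking.} The matchings of size $m$ in the complete bipartite graph $K_{m,\ell}$ form a section of the cube if $\ell=m$. They do not if $\ell>m\ge2$, because of the constraint that an item is ranked at most once.
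\item \textbf{Spanning trees.} In the complete graph on $k\ge4$ vertices, each vertex set $S$ with $2\le|S|\le k-1$ gives a facet $\sum_{e\subset S}x_e=|S|-1$ of the spanning tree polytope, see \cite{Sch03}. Spanning trees are therefore not a section of the cube.
\item \textbf{Three actions.} The set $\{1100,0110,0011\}$ is not a section of the cube, as its affine hull contains $1001$.
\end{itemize}

\subsection{Previous work.}

\begin{itemize}
\item \textbf{The minimax rate.} Exponential weights over $\cA$ with suitable exploration has regret $O(m^{3/2}\sqrt{dn\log(ed/m)})$, see Cesa-Bianchi and Lugosi \cite{CL12} and Bubeck, Cesa-Bianchi, and Kakade \cite{BCK12}. The smaller rate $m\sqrt{dn}$ conjectured in \cite{ABL14} was refuted by Cohen, Hazan, and Koren \cite{CHK17}. Ito et al.\ \cite{Ito19} sharpened their lower bound to $\Omega(m^{3/2}\sqrt{dn})$ for large $n$. These lower bounds hold for parallel bandits, hence already among sections of the cube.
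\item \textbf{Mirror descent.} With a $\vartheta$-self-concordant barrier, the strategy of \cite{AHR08} has regret $O(md\sqrt{\vartheta n\log n})$. For the logarithmic barrier of a section of the cube this is $O(md^{3/2}\sqrt{n\log n})$. Near-optimal bounds with separable functions are known for particular sets: the hypercube \cite{BCK12}, and paths in acyclic graphs (Maiti et al.\ \cite{MFJRF25}). Bacchiocchi, Cesari, and Colomboni \cite{BCC26} give an efficient optimal strategy for $m$-sets. Combes et al.\ \cite{CTPL15} state a bound of order $\sqrt n$ for a strategy based on the negative entropy, on general action sets. We return to that statement in Section~\ref{sec:other}.
\item \textbf{Obstructions.} It is explained in \cite{AHR08} that loss estimates have large variance near the boundary of $\cP$, and this is their reason for using a barrier. Dani and Hayes \cite{DH06} prove an $n^{2/3}$ lower bound for strategies that keep exploration and exploitation apart. We know of no earlier lower bound that covers all separable functions.
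\end{itemize}

\subsection{Contribution and contents of the paper.}

Section~\ref{sec:alg} describes the class of strategies. In Section~\ref{sec:cube} we show that, for the logarithmic barrier of a polytope with $M$ facets, the factor $d$ in the bound of \cite{AHR08} can be replaced by $\sqrt{\log M\log|\cA|}$. On sections of the cube this gives the minimax rate, up to logarithmic factors, with a diagonal Hessian.

Section~\ref{sec:other} contains the converse. The lower bounds there concern the actual regret, and the separable function may be tuned to both $\cA$ and $n$. They are proved in the Appendix. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
 & Sections of the cube & Any other fixed $\cA$ & Worst $\cA$, $n\le 2^{d/6-5}$\\ \hline
Lower bound & $m^{3/2}\sqrt{dn}$ & $\mathbf{n^{2/3}}$ & $\mathbf{mn}$\\
Upper bound & $\mathbf{m^{3/2}\sqrt{dn}}$ & $n^{2/3}$ & $mn$
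\end{tabular}
\caption{Bandit regret of {\sc osmd} with the best separable function. New bounds are in boldface. The first column is the worst case over sections of the cube, up to logarithmic factors. The second is for unbiased estimates and small steps, with constants depending on $\cA$. The third is for linear unbiased estimates and $m=d/2$.}
\label{tab}
\end{table}

\section{Algorithms.}\label{sec:alg}

Let $F$ be convex and differentiable on an open convex set $\cD\supset\ri\cP$, and let
\[
D(x,y)=F(x)-F(y)-(x-y)^T\nabla F(y).
\]
This covers the Legendre functions of \cite{ABL14} as well as barriers. Since $F$ may depend on $n$, we absorb the learning rate into it. The strategy is given in Figure~\ref{fig:osmd}. Step (c) merges the dual step and the Bregman projection of \cite{ABL14}, and we consider only strategies for which its minimum is attained.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
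Parameters: $F$; a starting point $x_1\in\cP\cap\cD$; an exploration rate $\gamma\in[0,1]$ and an exploration mean $\bar x\in\cP$.

\medskip
For $t=1,\dots,n$:
\begin{itemize}
\item[(a)] Choose any distribution $p_t$ on $\cA$ with mean $(1-\gamma)x_t+\gamma\bar x$, and draw $a_t\sim p_t$.
\item[(b)] Form an estimate $\tz_t$ from $a_t$, $a_t^Tz_t$, earlier observations and, if desired, auxiliary randomness.
\item[(c)] Move to $x_{t+1}\in\argmin_{x\in\cP\cap\cD}\ \{x^T\tz_t+D(x,x_t)\}$.
\end{itemize}
\end{minipage}}
\caption{{\sc osmd} with bandit feedback.}\label{fig:osmd}
\end{figure}

The estimate is \emph{unbiased} if, given the past and any $z_t\in[0,1]^d$, the mean of $u^T\tz_t$ is $u^Tz_t$ for all $u\in L$. It is \emph{linear} if $\tz_t=(a_t^Tz_t)\,\omega_t(a_t)$ for a map $\omega_t:\cA\to\R^d$ determined by the past. The usual choice is the least-squares estimate
\begin{equation}\label{eq:ls}
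\tz_t=\Sigma_t^+a_ta_t^Tz_t,\qquad \Sigma_t=\E_{a\sim p_t}aa^T .
\end{equation}
It is linear, and it is unbiased when the support of $p_t$ spans the same space as $\cA$.

We measure the size of a step by
\[
\sigma_t=\tz_t^T(x_t-x_{t+1})-D(x_{t+1},x_t)=\max_{x\in\cP\cap\cD}\{\tz_t^T(x_t-x)-D(x,x_t)\}\ \ge0,
\]
and write $\os_t$ for its expectation given the past and $z_t$. Dropping the constraint $x\in\cP$ shows that $\sigma_t$ is at most the dual Bregman divergence that appears in \cite[Theorem 2]{ABL14}. The following identity is standard. We keep the projection term because the lower bounds need it.

\begin{lemma}\label{lem:id}
Let $\nu_t=\nabla F(x_t)-\nabla F(x_{t+1})-\tz_t$. Then $\nu_t^T(x_{t+1}-u)\ge0$ for all $u\in\cP$, and for $u\in\cP\cap\cD$,
\begin{equation}\label{eq:id}
\tz_t^T(x_t-u)+\nu_t^T(x_{t+1}-u)=D(u,x_t)-D(u,x_{t+1})+\sigma_t .
\end{equation}
In particular, with unbiased estimates,
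\begin{equation}\label{eq:md}
\E\sum_{t=1}^n z_t^T(x_t-u)\le D(u,x_1)+\E\sum_{t=1}^n\os_t .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the optimality condition in step (c). For \eqref{eq:id}, put $x=x_t$ and $y=x_{t+1}$ in the three-point identity
\begin{equation}\label{eq:three}
D(u,x)-D(u,y)-D(y,x)=(\nabla F(y)-\nabla F(x))^T(u-y).
\end{equation}
Summing \eqref{eq:id} over $t$ and taking expectations gives \eqref{eq:md}.
\end{proof}

\section{Sections of the cube.}\label{sec:cube}

We state the upper bound for an arbitrary description
\[
\cP=\{x\in\Aff(\cA): s_k(x)\ge0,\ k=1,\dots,M\},
\]
where the $s_k$ are affine and positive on $\ri\cP$. Let $F=-\frac1\eta\sum_k\log s_k$, let $x_1$ minimize $F$ on $\ri\cP$, and take $\gamma=0$. For a section of the cube we use the functions $x_i$ and $1-x_i$, for the coordinates that are not constant on $\cA$. Then $M\le2d$ and $F$ is separable.

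Fix the current point $x\in\ri\cP$ and let $r=\dim L$. Since $\cP$ is bounded, the form $u\mapsto\sum_k(u^T\nabla s_k/s_k(x))^2$ is positive definite on $L$. So there is a $d\times r$ matrix $B$ with range $L$ such that the vectors $c_k=B^T\nabla s_k/s_k(x)$ satisfy
\[
\sum_{k=1}^Mc_kc_k^T=I_r .
\]
In particular $\|c_k\|\le1$ and $r\le M$, where $\|\cdot\|$ denotes the Euclidean or operator norm. Note also that $s_k(x+B\xi)=s_k(x)(1+c_k^T\xi)$. Put $\rho=2\sqrt{\log(5M)}$. The action and the estimate are produced as follows.
\begin{enumerate}
\item Draw $g$ uniformly from $\{-1,1\}^r$. Set $h=g$ if $\max_k|c_k^Tg|\le\rho$, and $h=0$ otherwise. Then $x+Bh/\rho\in\cP$.
\item Draw $a\in\cA$ in any way such that $\E[a\,|\,h]=x+Bh/\rho$.
\item With $\Gamma=\E hh^T$ and $b(a)=\E[h\,|\,a]$, let $\tz$ be the vector of $L$ such that
\begin{equation}\label{eq:est}
B^T\tz=\rho\,(a^Tz)\,\Gamma^{-1}b(a).
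\end{equation}
\end{enumerate}
There are two differences from \cite{AHR08}. The point is perturbed along all $r$ axes at once, and the estimate uses the conditional mean of the perturbation given the action. The second change matters because an action carries at most $\log|\cA|$ nats of information about $h$.

\begin{lemma}\label{lem:est}
The matrix $\Gamma$ is invertible, $\E a=x$, and the estimate \eqref{eq:est} is linear and unbiased. The numbers $w_k=c_k^TB^T\tz$ satisfy
\[
\max_k|w_k|\le2\rho^2m,\qquad \E\sum_{k=1}^Mw_k^2\le V:=8\rho^2m^2\log|\cA| .
\]
\end{lemma}

The proof combines a tail bound for each constraint, as in the Dikin walk of Kannan and Narayanan \cite{KN12}, with the level-one inequality, see Talagrand \cite{Tal96}. The idea of playing the number of facets against the number of vertices goes back to Figiel, Lindenstrauss, and Milman \cite{FLM77}.

\begin{proof}
The law of $h$ is symmetric, so $\E a=x$. By Hoeffding's inequality, $\P(h=0)\le2Me^{-\rho^2/2}\le1/(12M)$. For a unit vector $e$ we have $\E(e^Tg)^4\le3$, so by Cauchy--Schwarz
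\[
0\le e^T(I-\Gamma)e=\E\,(e^Tg)^2\IND_{h=0}\le\frac1{2\sqrt M}.
\]
Hence $\|\Gamma^{-1}\|\le2$ and $\|\Gamma^{-1}-I\|\le1/\sqrt M$. Next,
\[
\E\,b(a)a^T=\E\,ha^T=\E\,h(x+Bh/\rho)^T=\Gamma B^T/\rho .
\]
Thus $\E B^T\tz=B^Tz$, which is unbiasedness.

The vector $b(a)$ is an average of values of $h$, so $|c_k^Tb(a)|\le\rho$ and $\|b(a)\|\le\sqrt M$. This gives $|w_k|\le\rho m(\rho+1)\le2\rho^2m$.

Finally, for $\lambda\in\R^r$, symmetry gives $\E e^{\lambda^Th}=\E\cosh(\lambda^Th)\le\E\cosh(\lambda^Tg)\le e^{\|\lambda\|^2/2}$. If the action $a$ has probability $p(a)>0$, then by Jensen's inequality
\[
e^{\lambda^Tb(a)}\le\E[e^{\lambda^Th}\,|\,a]\le e^{\|\lambda\|^2/2}/p(a).
\]
The choice $\lambda=b(a)$ yields $\|b(a)\|^2\le2\log(1/p(a))$, and so $\E\|b(a)\|^2\le2\log|\cA|$. It remains to note that $\sum_kw_k^2=\|B^T\tz\|^2\le4\rho^2m^2\|b(a)\|^2$.
\end{proof}

\begin{theorem}\label{th:upper}
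For $n\ge2$ and $\eta=\sqrt{M\log n/(nV)}$, the strategy above satisfies
\[
R_n\le12\,m\sqrt{Mn\,\log|\cA|\,\log(5M)\,\log n}.
\]
In particular, on every section of the cube, {\sc osmd} with a separable function achieves
\[
R_n\le17\,m^{3/2}\sqrt{dn\,\log(ed/m)\,\log(10d)\,\log n}.
\]
\end{theorem}

\begin{proof}
If $8M\log(5M)\log n>n\log|\cA|$, the bound exceeds $mn$ and there is nothing to prove. Otherwise $2\eta\rho^2m\le1/2$, so that $\eta|w_k|\le1/2$ in every round.

Let $x=x_t+B\xi\in\ri\cP$ and $u_k=c_k^T\xi>-1$. Then $\tz_t^T(x-x_t)=\sum_kw_ku_k$ and $\eta D(x,x_t)=\sum_k(u_k-\log(1+u_k))$. Maximizing over each $u_k$ separately, we get
\[
\eta\sigma_t\le\sum_k\big(\eta w_k-\log(1+\eta w_k)\big)\le\eta^2\sum_kw_k^2 .
\]
So $\os_t\le\eta V$ by Lemma~\ref{lem:est}.

For $a\in\cA$ take $u=(1-1/n)a+x_1/n$. Then $s_k(u)\ge s_k(x_1)/n$, so $D(u,x_1)=F(u)-F(x_1)\le M\log n/\eta$. Also $\sum_tz_t^T(u-a)\le m$. By \eqref{eq:md},
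\[
R_n\le m+\frac{M\log n}\eta+\eta nV=m+2\sqrt{32}\,m\sqrt{Mn\log|\cA|\log(5M)\log n}.
\]
The last square root exceeds $2$, which gives the first bound. The second follows from $M\le2d$ and $\log|\cA|\le m\log(ed/m)$.
\end{proof}

Rankings with $\ell>m$ are described by $d+\ell\le2d$ inequalities, so the second bound holds for them too. There the barrier has $\ell$ non-separable terms. We make no claim about the cost of computing $b(a)$.

\section{Other action sets.}\label{sec:other}

We treat a wider class than the separable functions. A \emph{pattern} is a finite list of linear maps $W_1,\dots,W_J$ defined on $\R^d$. We say that $F$ \emph{has this pattern} if
\[
F(x)=\sum_{j=1}^Jf_j(W_jx),\qquad \cD=\{x:W_jx\in\cD_j\text{ for all }j\},
\]
where $f_j$ is convex and differentiable on an open convex set $\cD_j\supset W_j(\ri\cP)$. Separable functions correspond to $W_jx=x_j$. Block-diagonal Hessians, and Hessians that are diagonal in another basis, are further examples.

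\begin{definition}
A facet of $\cP$ is \emph{visible} to a pattern if there is an index $j$ such that, on $\Aff(\cA)$, the slack in the facet's inequality is a function of $W_jx$.
\end{definition}

If all facets are visible, then the logarithmic barrier can be written with the given pattern, and Theorem~\ref{th:upper} gives regret $O(\sqrt{n\log n})$. For the separable pattern, all facets are visible exactly when $\cA$ is a section of the cube. Our main lower bound is the converse.

\begin{theorem}\label{th:pattern}
Suppose that some facet of $\cP$ is not visible to a pattern. There is a constant $c>0$, depending only on $\cA$ and the pattern, with the following property. For every $n$, every {\sc osmd} strategy with unbiased estimates whose function $F$ has this pattern satisfies
\begin{equation}\label{eq:lb}
\sup R_n+\sup\E\sum_{t=1}^n(\os_t-c)_+\ \ge\ c\,n^{2/3}.
\end{equation}
\end{theorem}

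The same proof shows that a fixed smooth function, whatever its structure, must exclude the whole relative boundary of $\cP$ from its domain.

\begin{theorem}\label{th:smooth}
Let $F_0$ be strictly convex and twice continuously differentiable on $\cD$, and suppose that $\cD$ contains a point of $\cP\setminus\ri\cP$. Then \eqref{eq:lb} holds, with $c>0$ depending only on $\cA$ and $F_0$, for every $n$, every $\eta>0$, and every {\sc osmd} strategy with $F=F_0/\eta$ and unbiased estimates.
\end{theorem}

The second term of \eqref{eq:lb} is at most the sum of step sizes in \eqref{eq:md}. So no regret bound derived from \eqref{eq:md} can be $o(n^{2/3})$. Moreover, this term vanishes as soon as $\os_t\le c$, and then \eqref{eq:lb} bounds the regret itself. We say that a sequence of strategies, indexed by $n$, has \emph{small steps} if $\os_t$ tends to zero uniformly as $n\to\infty$.

Some control of the steps is needed, because unbiasedness alone is no restriction. Take $F=\frac12\|x\|^2$, and suppose that the player wishes to move to an arbitrary $x'\in\cP$. She can set $\tz_t=x_t-x'$ with probability $1-n^{-2}$, and restore unbiasedness on the remaining event.

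\begin{corollary}
Fix $\cA$, and consider {\sc osmd} with a separable function, unbiased estimates and small steps. The best achievable regret is $O(\sqrt{n\log n})$ if $\cA$ is a section of the cube, and $\Theta(n^{2/3})$ otherwise.
\end{corollary}

\begin{proof}
The strategy of Theorem~\ref{th:upper} has $\os_t\le\eta V\to0$. In view of Theorem~\ref{th:pattern}, only the upper bound $O(n^{2/3})$ remains. Take $F=\|x\|^2/(2\eta)$, mix in the uniform distribution on $\cA$ with weight $\gamma$, and use \eqref{eq:ls}. Then $\os_t\le\frac\eta2m^2\,\mathrm{tr}\,\Sigma_t^+=O(\eta/\gamma)$. By \eqref{eq:md}, $R_n=O(1/\eta+n\eta/\gamma+n\gamma)$. Choose $\eta=n^{-2/3}$ and $\gamma=n^{-1/3}$.
\end{proof}

With the same exploration and estimate, the negative entropy with learning rate $\eta$ also has $\os_t=O(\eta/\gamma)$ when $\eta/\gamma$ is small. Indeed $\|\tz_t\|_\infty=O(1/\gamma)$, and $\sigma_t\le\eta\|\tz_t\|^2$ once $\eta\|\tz_t\|_\infty\le1$. Outside sections of the cube its regret is therefore $\Omega(n^{2/3})$ whenever $\eta/\gamma$ is below a constant depending on $\cA$. A guarantee of order $\sqrt n$ for general action sets, of the kind stated in \cite{CTPL15}, cannot hold in this range of parameters.

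For spanning trees of the complete graph on $k$ vertices, Theorem~\ref{th:pattern} says more. A pattern made of linear forms needs at least $2^k-k-2$ of them to see every facet. A pattern made of groups of coordinates needs a group of size $(1/2-o(1))d$, as one sees by taking $|S|\approx k/\sqrt2$.

So far $\cA$ was fixed and $n$ was large. In the worst case over action sets, separable functions fail completely. The next theorem has no condition on the steps, and it applies to both \eqref{eq:ls} and \eqref{eq:est}.

\begin{theorem}\label{th:linear}
Let $d$ be a multiple of $4$ and $m=d/2$. There is a set $\cA$ of $m+2$ actions such that, for every $n\le2^{d/6-5}$ and every {\sc osmd} strategy with a separable function and linear unbiased estimates, some fixed sequence of losses gives
\[
R_n\ge10^{-7}\,mn .
\]
\end{theorem}

This problem is an ordinary bandit with $m+2$ arms, on which regret $O(m\sqrt{mn})$ is achievable \cite[Theorem 4]{ABL14}. The failure is due to the diagonal Hessian alone.

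Two questions remain. We do not know whether the logarithmic factors in Theorem~\ref{th:upper} can be removed with a separable function. Also, our lower bounds are proved for the update of \cite{ABL14}, in which $F$ does not change with time. They do not cover dual averaging or varying learning rates.

\appendix

\section{Proof of Theorems \ref{th:pattern} and \ref{th:smooth}.}

A strategy with small regret must be able to move across $\cP$, which limits the size of $F$. Because of the pattern, this also limits the curvature of $F$ across an invisible facet. Near that facet the estimates have rare large jumps, and we show that such a curvature cannot contain them.

We first prove Theorem~\ref{th:pattern}. The letter $C$ denotes constants that depend only on $\cA$ and the pattern, and $\E_t$ is the expectation given the rounds before $t$. With a constant $c_0\in(0,1]$ fixed in the first step, put
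\[
R=\sup R_n+2m\gamma n+\sup\E\sum_{t=1}^n(\os_t-c_0)_+ .
\]
Let $i$ be a coordinate that is not constant on $\cA$, and let $e_i$ be the corresponding basis vector. The constant losses $e_i$ and $\one-e_i$ give regrets $\sum_t\E a_t(i)$ and $\sum_t(1-\E a_t(i))$. Hence $\sup R_n\ge\max(1,\gamma n)/2$. It therefore suffices to prove that $n\le CR^{3/2}$, and we may assume that $R/n$ is below any given constant. The mean of $p_t$ is within $2m\gamma$ of $x_t$ in $\ell_1$ norm. So for every adversary and every $u\in\cP$,
\begin{equation}\label{eq:R}
\E\sum_{t=1}^nz_t^T(x_t-u)\le R .
\end{equation}

\medskip\noindent\emph{First step: the invisible facet.}

Since $\one^Tx=m$ on $\cP$, there is a vector $s$ with $\|s\|_\infty=1/4$ such that $s^Tx\ge0$ on $\cP$, with equality exactly on the invisible facet. Let $L_0=\{u\in L:s^Tu=0\}$. Invisibility means that for each $j$ there is $k_j\in L$ with $W_jk_j=0$ and $s^Tk_j=1$. The map $T_ju=u-(s^Tu)k_j$ sends $L$ to $L_0$ and satisfies $W_jT_ju=W_ju$.

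Fix $x_0$ in the relative interior of the facet. Choose $\delta>0$ such that $\cP$ coincides with $\{x\in\Aff(\cA):s^Tx\ge0\}$ within distance $4\delta$ of $x_0$. Choose $\delta_1\in(0,\delta]$ such that $\|T_ju\|\le\delta$ for all $j$ whenever $u\in L$ and $\|u\|\le2\delta_1$. Define
\[
\beta=\frac{\delta_1}{\max_j\|k_j\|},\qquad v=\beta k_1,\qquad c_0=\min(1,\beta/8),
\]
\[
U=\{x_0+u:u\in L_0,\ \|u\|\le2\delta\},\qquad K=\bigcup_j\,(U+\beta k_j).
\]
Then $K$ is a compact subset of $\ri\cP$, $\|v\|\le\delta_1$, and $s^Tv=\beta$.

The pattern is used through one observation. If $x^1,\dots,x^J\in\cD$ and $W_jx^j=W_jx$ for each $j$, then
\begin{equation}\label{eq:swap}
x\in\cD\qquad\text{and}\qquad D(x,y)\le\sum_{j=1}^JD(x^j,y)\quad\text{for all }y\in\cD .
\end{equation}
Indeed $D$ is a sum of $J$ non-negative terms, and the $j$th term of $D(x,y)$ equals the $j$th term of $D(x^j,y)$.

\medskip\noindent\emph{Second step: the regret bounds the size of $F$.}

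We claim that
\begin{equation}\label{eq:size}
\text{there is }y\in\cD\text{ such that }D(x,y)\le CR\text{ for all }x\in K .
\end{equation}
List the actions as $a^1,\dots,a^N$. Let $\varepsilon>0$ be such that the closed $\varepsilon$-neighborhood of $K$ in $\Aff(\cA)$ lies in $\cP$. Comparing support functions shows that $K$ lies in the convex hull of any points $y^1,\dots,y^N\in\cP$ with $\|y^k-a^k\|\le\varepsilon$.

The adversary forces the iterate to visit every action in turn. Let $\tau_0=1$. Let $\tau_k$ be the first $t\in[\tau_{k-1},n]$ with $\|x_t-a^k\|\le\varepsilon$, or $n+1$ if there is none. For $\tau_{k-1}\le t<\tau_k$ the loss is
\[
z_t=\frac12\one+\frac{x_t-a^k}{2\|x_t-a^k\|},
\]
so that $z_t^T(x_t-a^k)\ge\varepsilon/2$. Apply \eqref{eq:R} with $u=a^k$ to the adversary that plays in this way before $\tau_k$ and plays zero from then on. We obtain
\[
\frac\varepsilon2\,\E(\tau_k-\tau_{k-1})\le R+m\,\E(\tau_{k-1}-1).
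\]
By induction on $k$, $\E(\tau_N-1)\le CR$.

By Lemma~\ref{lem:id}, any $u\in\cP\cap\cD$ that is determined before round $t$ satisfies
\[
\E_tD(u,x_{t+1})\le D(u,x_t)+m+1+\E_t(\os_t-c_0)_+ .
\]
Taking $u=x_{\tau_k}$ and summing over $\tau_k\le t<\tau_N$ gives $\E D(x_{\tau_k},x_{\tau_N})\le CR$. Since $R/n$ is small, Markov's inequality provides an outcome with $\tau_N\le n$ and $\sum_kD(x_{\tau_k},x_{\tau_N})\le CR$. Let $y=x_{\tau_N}$ in this outcome. As $D(\cdot,y)$ is convex, \eqref{eq:size} follows.

\medskip\noindent\emph{Third step: a point of the facet where $F$ has small curvature.}

Apply \eqref{eq:swap} with $x^j=x+\beta k_j$. We find that $U\subset\cD$ and that $0\le D(\cdot,y)\le C_1R$ on $U$, for a constant $C_1>0$. Let $x^*$ maximize
\[
x\mapsto D(x,y)-C_1R\|x-x_0\|^2/\delta^2
\]
over $U$. The value at $x_0$ is non-negative, so $\|x^*-x_0\|\le\delta$. Thus $x^*$ is a relatively interior maximum, and the derivative along $L_0$ vanishes there. Comparing the values at $x^*$ and $x^*+u$ gives
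\[
D(x^*+u,x^*)\le C_1R\|u\|^2/\delta^2\qquad\text{for }u\in L_0,\ \|u\|\le\delta .
\]
A second use of \eqref{eq:swap}, with $x^j=x^*+T_ju$, extends this to directions that leave the facet:
\begin{equation}\label{eq:curv}
x^*+u\in\cD\quad\text{and}\quad D(x^*+u,x^*)\le CR\|u\|^2\qquad\text{for }u\in L,\ \|u\|\le2\delta_1 .
\end{equation}
Note also that $s^Tx^*=0$ and $x^*+v\in\ri\cP$.

\medskip\noindent\emph{Fourth step: the estimates jump.}

Let $\kappa=\min(1/4,\beta/(8\|v\|))$. Let $\Delta_t=(x_t-x^*)/\|x_t-x^*\|$, with $\Delta_t=0$ if $x_t=x^*$. From now on the adversary plays
\[
z_t=\tfrac12\one+\kappa\Delta_t+\zeta_ts\ \in[0,1]^d ,
\]
where the $\zeta_t$ are independent uniform signs. By \eqref{eq:R},
\begin{equation}\label{eq:near}
\E\sum_{t=1}^n\|x_t-x^*\|\le R/\kappa .
\end{equation}
Let $\pi_t$ be the conditional probability that $s^Ta_t>0$. Since $\cA$ is finite, $\pi_t\le C\,\E_ts^Ta_t\le C(\|x_t-x^*\|+\gamma)$. Hence $\E\sum_t\pi_t\le CR$.

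Put $X_t=-v^T\tz_t$. Unbiasedness gives $|\E_tX_t|\le\kappa\|v\|\le\beta/8$ and $\E_t\zeta_tX_t=-\beta$. If $s^Ta_t=0$, the observed loss does not depend on $\zeta_t$, and so neither does $X_t$. This event therefore contributes nothing to $\E_t\zeta_tX_t$, and $\E_t|X_t|\IND_{s^Ta_t>0}\ge\beta$. With $\lambda=\sqrt R$ we conclude that
\begin{equation}\label{eq:jump}
\E_t(|X_t|-2\lambda)_+\ge\beta-2\lambda\pi_t .
\end{equation}

\medskip\noindent\emph{Fifth step: a potential that must grow.}

Define
\[
\theta_t=v^T(\nabla F(x_t)-\nabla F(x^*)),\qquad \Psi(\theta)=\theta+\lambda+(|\theta|-\lambda)_+,\qquad Y_t=\Psi(\theta_t)-2D(x^*,x_t).
\]
The function $\Psi$ is non-negative and convex, with slopes $0$, $1$ and $2$. Let $\alpha_t=\nu_t^T(x_{t+1}-x^*)\ge0$. As $x^*+v\in\cP$, Lemma~\ref{lem:id} gives $v^T\nu_t\le\alpha_t$. So $\theta_{t+1}=\theta_t+X_t-v^T\nu_t\ge\theta_t+X_t-\alpha_t$, and
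\[
\Psi(\theta_{t+1})\ge\Psi(\theta_t+X_t)-2\alpha_t .
\]
Since $\E_t\tz_t^T(x_t-x^*)=\kappa\|x_t-x^*\|\ge0$, identity \eqref{eq:id} gives
\[
\E_t\alpha_t\le D(x^*,x_t)-\E_tD(x^*,x_{t+1})+\E_t\os_t .
\]
Together these two inequalities yield
\[
\E_tY_{t+1}-Y_t\ge\E_t\Psi(\theta_t+X_t)-\Psi(\theta_t)-2\E_t\os_t .
\]
By Jensen's inequality, $\E_t\Psi(\theta_t+X_t)-\Psi(\theta_t)\ge-\beta/4$ in every round. When $|\theta_t|\le\lambda$ we have the stronger bound $\Psi(\theta_t+X_t)-\Psi(\theta_t)\ge X_t+(|X_t|-2\lambda)_+$. Using \eqref{eq:jump} and $2c_0\le\beta/4$, we obtain in both cases
\begin{equation}\label{eq:drift}
\E_tY_{t+1}-Y_t\ge\frac\beta2-\beta\,\IND_{|\theta_t|>\lambda}-2\lambda\pi_t-2\E_t(\os_t-c_0)_+ .
\end{equation}

\medskip\noindent\emph{Sixth step: the potential cannot grow much.}

By \eqref{eq:three} and \eqref{eq:curv},
\[
\theta_t=D(x^*,x_t)+D(x^*+v,x^*)-D(x^*+v,x_t)\le D(x^*,x_t)+CR .
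\]
As $\Psi(\theta)\le2\theta_++\lambda$, it follows that $Y_t\le CR+\lambda$ at all times.

Now let $x\in\cP$ with $\varrho=\|x-x^*\|\le\delta_1$, and let $e\in L$ be a unit vector. Convexity of $D(\cdot,x^*)$ and \eqref{eq:curv} give
\[
\varrho\,e^T(\nabla F(x)-\nabla F(x^*))\le D(x+\varrho e,x^*)\le CR\varrho^2 .
\]
So whenever $\|x_t-x^*\|\le\delta_1$, we have $|\theta_t|\le C_2R\|x_t-x^*\|$ for a constant $C_2$, and
\[
D(x^*,x_t)\le(\nabla F(x_t)-\nabla F(x^*))^T(x_t-x^*)\le CR .
\]

Call round $t$ \emph{far} if $\|x_t-x^*\|>\min(\delta_1,\lambda/(C_2R))$. By \eqref{eq:near}, the expected number of far rounds is at most $C(R+R^2/\lambda)$. In every other round, $|\theta_t|\le\lambda$ and $Y_t\ge-CR$. Let $\tau$ be the first round that is not far, or $n+1$ if there is none. From time $\tau$ on, $D(x^*,x_t)$ is integrable by \eqref{eq:id}, and hence so is $Y_t$. Summing \eqref{eq:drift} over $\tau\le t\le n$ gives
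\[
CR+\lambda\ \ge\ \E(Y_{n+1}-Y_\tau)\ \ge\ \frac{\beta n}2-C\Big(R+\frac{R^2}\lambda\Big)-C\lambda R-2R .
\]
Since $\lambda=\sqrt R$ and $R\ge1/2$, this is $n\le CR^{3/2}$. Theorem~\ref{th:pattern} is proved.

\medskip\noindent\emph{Seventh step: proof of Theorem \ref{th:smooth}.}

Constants may now depend on $F_0$. Fix $x^*\in\cD\cap(\cP\setminus\ri\cP)$, and let $s$ define a facet containing $x^*$, normalized as before. Choose $\delta_1$ such that the closed ball of radius $2\delta_1$ around $x^*$ lies in $\cD$. Choose $v$ with $\|v\|\le\delta_1$ and $x^*+v\in\ri\cP$, and put $\beta=s^Tv>0$ and $c_0=\min(1,\beta/8)$.

The second step did not use the pattern. Apply it to a fixed non-degenerate segment $K=[u,u']\subset\ri\cP$. Since $F$ and $D(\cdot,y)$ differ by an affine function,
\[
\frac1\eta\Big(F_0(u)+F_0(u')-2F_0\big(\tfrac{u+u'}2\big)\Big)\le CR .
\]
By strict convexity, $1/\eta\le CR$. The Hessian of $F_0$ is bounded on the ball, so \eqref{eq:curv} holds. The fourth, fifth and sixth steps apply without change. \qed

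\section{Proof of Theorem \ref{th:linear}.}

We build a simplex with two disjoint faces that are exponentially close to each other. In every round, one of the two faces has estimated loss zero. A separable function cannot tell them apart, so the strategy behaves as if there were an action that never loses anything.

\medskip\noindent\emph{First step: the action set.}

We use an ill-conditioned binary matrix of the kind studied by Graham and Sloane \cite{GS84}. Let $k=m-1$. Let $G$ be the $k\times k$ matrix with ones in the positions $(i,i)$, $(i,i-1)$ and $(i,i-3)$, and zeros elsewhere. Let $(c_1,\dots,c_k)$ be the preimage under $G$ of the first basis vector. Thus $c_1=1$ and $c_i=-c_{i-1}-c_{i-3}$ for $2\le i\le k$, where terms with non-positive index are zero. The signs alternate, so $|c_i|=|c_{i-1}|+|c_{i-3}|\ge2|c_{i-3}|$, and
\[
|c_k|\ge2^{(k-3)/3}=2^{d/6-4/3}.
\]
Put $c_m=-\sum_{i\le k}c_i$ and $c=(c_1,\dots,c_m)$. The $m\times m$ sign matrix
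\[
H=\begin{pmatrix}\one\one^T-2G&\one\\ \one^T&1\end{pmatrix}
\]
is invertible because $G$ is, and $Hc=(-2,0,\dots,0)^T$. Let $b_j$ be the $j$th column of $H$, negated if $c_j<0$. Let $e\in\{-1,1\}^m$ have zero sum. The actions are
\[
a^j=\tfrac12\one+\tfrac12(b_j,-b_j)\quad(j=1,\dots,m),\qquad a^\pm=\tfrac12\one\pm\tfrac12(e,e).
\]
Each has $m$ ones. The vectors $\one$ and $(e,e)$ are orthogonal to each other and to every $(b_j,-b_j)$. So the actions are linearly independent, $(a^+)^Ta^-=0$, and $(a^j)^Ta^\pm=m/2$. The two points
\[
y=\frac{a^++a^-}2=\frac12\one,\qquad y'=\sum_{j=1}^m\frac{|c_j|}{\|c\|_1}\,a^j
\]
satisfy $\|y-y'\|_\infty=w:=1/\|c\|_1$. The assumption on $n$ gives $8wn\le1$.

\medskip\noindent\emph{Second step: the estimate is forced.}

For $x\in\cP$ let $q_x$ be the unique distribution on $\cA$ with mean $x$, and write $q_t=q_{x_t}$. Then $p_t=(1-\gamma)q_t+\gamma q_{\bar x}$. For a linear estimate, unbiasedness means that $\sum_ap_t(a)(u^T\omega_t(a))\,a=u$ for all $u\in L$. By linear independence, $p_t$ has full support, and for $x,x'\in\cP$,
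\[
(x-x')^T\tz_t=\ell_t(x)-\ell_t(x'),\qquad\text{where}\quad \ell_t(x)=\frac{q_x(a_t)}{p_t(a_t)}\,a_t^Tz_t\ge0 .
\]
Since $\sigma_t\le\tz_t^T(x_t-x_{t+1})$, Lemma~\ref{lem:id} gives, for all $u\in\cP\cap\cD$,
\begin{equation}\label{eq:step}
D(u,x_{t+1})\le D(u,x_t)+\ell_t(u)-\ell_t(x_{t+1}).
\end{equation}

\medskip\noindent\emph{Third step: the losses.}

Let $R$ now be the largest regret over fixed loss sequences, and let $r=\lceil R/m\rceil$. The two constant losses $a^+$ and $a^-$ add up to $\one$, and each of them has an action of loss zero. Hence $R\ge\max(1,\gamma n)\,m/2$. In particular $r\le2R/m$, and we may assume that $\gamma\le1/2$. Then $1-q_t(a)\le2(1-p_t(a))$ for every action $a$. It suffices to derive a contradiction from $n\ge3\cdot10^6\,r$.

Let $T=100r$. Take $z_t=a^+$ for $t\le T$, and $z_t=\frac12(\one+a^-)$ for $t>T$. In the first period $a^-$ is better than every other action by at least $m/2$. In the second, $a^+$ has loss $m/2$ and is better than every other action by at least $m/4$. Apply the regret bound to the sequence that is replaced by zero after round $T$, and then to the whole sequence. This gives
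\[
\sum_{t\le T}\E(1-p_t(a^-))\le2r,\qquad \sum_{t>T}\E(1-p_t(a^+))\le4(r+T)=404r .
\]
So there are deterministic times $t_1\le T<t_2\le20300r$ such that
\[
\E(1-q_{t_1}(a^-))\le0.04,\qquad \E(1-q_{t_2}(a^+))\le0.04 .
\]
Since $\E\,\ell_t(x_{t_1})\le m$ for $t\ge t_1$, inequality \eqref{eq:step} gives $\E D(x_{t_1},x_{t_2})\le20300\,mr$.

Call a round $t$ with $T<t<n$ \emph{bad} if $a_t\ne a^+$ or $q_{t+1}(a^+)<1/2$. The expected number of bad rounds is at most $5\cdot404r$. By Markov's inequality, with probability at least $1-0.16-0.16-0.203-0.202>0$, there are at most $10^4r$ bad rounds and
\[
q_{t_1}(a^-)\ge\tfrac34,\qquad q_{t_2}(a^+)\ge\tfrac34,\qquad D(x_{t_1},x_{t_2})\le\Lambda:=10^5mr .
\]
Fix such an outcome. If $T<t<n$ and round $t$ is not bad, then $\ell_t(x_{t+1})\ge m/4$. Hence
\begin{equation}\label{eq:low}
\sum_{t=t_2}^{n-1}\ell_t(x_{t+1})\ge\frac m4\,(n-30300r).
\end{equation}

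\medskip\noindent\emph{Fourth step: $F$ does not distinguish $y$ from $y'$.}

Let $u\in[1/4,3/4]^d$. As $a^+$ and $a^-$ are complementary, each $u_i$ lies between $x_{t_1}(i)$ and $x_{t_2}(i)$. A one-dimensional Bregman divergence does not decrease as its first argument moves away from the second. By separability, therefore,
\[
0\le D(u,x_{t_2})\le\Lambda\qquad\text{for all }u\in[1/4,3/4]^d .
\]
Fix any $x\in\cD$, and let $\phi=D(\cdot,x)$. The points $u_\pm=y\pm(y'-y)/(4w)$ lie in $[1/4,3/4]^d$. Since $\phi$ differs from $D(\cdot,x_{t_2})$ by an affine function, $\phi(u_+)+\phi(u_-)-2\phi(y)\le2\Lambda$. As $\phi\ge0$, this gives $\phi(u_\pm)-\phi(y)\le\phi(y)+2\Lambda$. By convexity of $\phi$ on the segment $[u_-,u_+]$,
\[
|\phi(y')-\phi(y)|\le4w\,(\phi(y)+2\Lambda).
\]
So, with $\Phi(x)=2\Lambda+\min\{D(y,x),D(y',x)\}$, we have
\[
2\Lambda+\max\{D(y,x),D(y',x)\}\le\frac{\Phi(x)}{1-4w}.
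\]

The distributions $q_y$ and $q_{y'}$ have disjoint supports. In every round, then, $\ell_t(y)=0$ or $\ell_t(y')=0$. Applying \eqref{eq:step} at a point where $\ell_t$ vanishes yields
\[
\Phi(x_{t+1})\le\frac{\Phi(x_t)}{1-4w}-\ell_t(x_{t+1}).
\]
Now $\Phi\ge0$, $\Phi(x_{t_2})\le3\Lambda$, and $(1-4w)^n\ge1/2$. Iterating, we find
\[
\sum_{t=t_2}^{n-1}\ell_t(x_{t+1})\le6\Lambda .
\]
Together with \eqref{eq:low} this gives $n\le2430300\,r$, which is the desired contradiction. \qed

\end{document}
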